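\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[numbers]{natbib}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{assumption}[thm]{Assumption}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\kl}{\mathrm{KL}}
\newcommand{\FI}{\mathrm{FI}}
\newcommand{\Law}{\mathrm{Law}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\scrF}{\mathscr{F}}
\newcommand{\scrG}{\mathscr{G}}
\newcommand{\scrQ}{\mathscr{Q}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bs}{\mathbf{s}}
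\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\ktsc}{\textsc{kt-split}-Compress}

\title{Thinned Mean Field Langevin Dynamics:\\ A Short Proof in Discrete Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mean-field Langevin dynamics (MFLD) minimizes an entropy-regularized objective with $N$ interacting particles.
Chen, Kanagawa, Briol, Oates and Mackey showed that the particles need only interact with a kernel-thinned coreset of size $N^{1/2}$: the resulting algorithm, \texttt{KT-MFLD}, keeps the accuracy of MFLD up to logarithmic factors.
Their proof embeds each iteration in a diffusion and builds on several earlier analyses of MFLD.
We give a short, self-contained proof that stays in discrete time.
Its main step splits the Gaussian noise of an iteration into two halves and applies the chain rule for relative entropy in both orders.
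The resulting convergence rate and thinning error no longer depend on the dimension.
\end{abstract}

\section{Introduction}

Training a wide two-layer network, quantizing a distribution and computing a predictively-oriented posterior can each be posed as the search for the minimizer $\pi$ of
\begin{align}\label{eq:objective}
\scrF(\mu):=F_0(\mu)+\frac{\zeta}{2}\E_\mu[\|x\|^2]-\sigma\,\mathrm{Ent}(\mu),\qquad \mu\in\mathcal P_2(\R^d).
\end{align}
Here $F_0$ is convex and nonlinear, $\mathrm{Ent}$ is the differential entropy, and $\zeta,\sigma>0$.
Mean-field Langevin dynamics (MFLD) approximates $\pi$ by noisy gradient descent on $N$ particles \citep{hu2021,nitanda2022,chizat2022,suzuki2023}, at a cost of order $N^2$ per iteration.
The algorithm \texttt{KT-MFLD} of \citet{chen2026} lowers this cost to order $N^{3/2}$ by computing the interaction from a thinned coreset.
The main result of that paper (its Theorem~3.3) says that thinning adds only $\mathcal O(N^{-1}(\log N)^3)$ to the relative entropy per particle, uniformly in time.

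The existing proof, which is the only one we know of, is spread over several papers.
Each iteration is interpolated by a stochastic differential equation, and a free energy is differentiated along the associated Fokker--Planck equation \citep{vempala2019,nitanda2024}.
The discretization error is controlled by a Wasserstein--Lipschitz estimate for the drift.
The dissipation is bounded below by a defective log-Sobolev inequality \citep{nitanda2025}, whose constant comes from Miclo's trick \citep{bardet2018}.
Gr\"onwall's lemma then concludes.

Our contribution is a proof that needs no diffusion, no Fokker--Planck equation, no time derivative of an entropy, no Wasserstein distance and no Miclo's trick.
We observe that, after half of its noise has been added, a Langevin step is an approximate draw from a conditional Gibbs distribution.
The chain rule then gives a descent inequality in a few lines.
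We keep the defective log-Sobolev inequality, and prove it directly by replacing one particle with a fresh sample from $\pi$.
Beyond elementary facts about relative entropy, we quote only the Bakry--\'Emery and Holley--Stroock criteria and the published error guarantee of the thinning subroutine.

\paragraph{Notations:}
Boldface denotes configurations $\bx=(x^{(1)},\dots,x^{(N)})\in(\R^d)^N$.
We write $\mu_\bx$ for the empirical measure and $\nabla_i$ for the gradient in $x^{(i)}$.
We set $\mu\varphi:=\int\varphi\,\dd\mu$, and $\|\mu-\mu'\|_1\le2$ is the total mass of $|\mu-\mu'|$.
Measures are identified with their densities, and $\FI(q\|p):=\int\|\nabla\log(q/p)\|^2\,\dd q$.
A function $V$ is \emph{$a$-convex}, for $a\in\R$, if $V-\frac a2\|\cdot\|^2$ is convex.

\section{Background}

We work in the setting of \citep{chen2026}, where
\begin{align*}
F_0(\mu)=\E_{u\sim\rho}\big[R_1\big(\mu q_1(u,\cdot)\big)\big]+\frac12\iint q_2(x,y)\,\dd\mu(x)\,\dd\mu(y).
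\end{align*}
The functions $R_1,q_1,q_2$ are differentiable, and $q_2$ is symmetric and positive definite.
As there, $\pi$ denotes the minimizer of Eq.~\eqref{eq:objective}; see \citep[Prop.~2.5]{hu2021} for its existence.
The first variation of $F_0$ at $\mu$ is
\begin{align}\label{eq:first_variation}
f_\mu(x):=\E_{u\sim\rho}\big[R_1'\big(\mu q_1(u,\cdot)\big)\,q_1(u,x)\big]+\mu q_2(x,\cdot).
\end{align}

\paragraph{Kernel Thinning}
Let $k$ be a reproducing kernel on $\R^d$ with Hilbert space $\calH_k$ and $\kappa:=\sup_xk(x,x)<\infty$.
A thinning rule maps $N$ points with empirical measure $\mu$ to a random coreset with empirical measure $\bar\mu$.
We say that it has \emph{accuracy $\varepsilon$} if, for every input,
\begin{align}\label{eq:accuracy}
\E\big[|(\mu-\bar\mu)\varphi|^2\big]\le\varepsilon^2\|\varphi\|_{\calH_k}^2\qquad\text{for each }\varphi\in\calH_k .
\end{align}
The rule used by \texttt{KT-MFLD} is \ktsc$(\delta)$ \citep{dwivedi2024,shetty2022} with oversampling parameter $0$.
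It is defined when $N\ge4$ is a power of $4$, and it returns $\sqrt N$ points.

\begin{prop}[{\citep[Theorem~1 and Example~3]{shetty2022}}]\label{prop:kt}
Fix the input points, $\delta\in(0,1)$, and $\varphi$ with $\|\varphi\|_{\calH_k}=1$.
On an event of probability at least $1-\delta/2$, the error $(\mu-\bar\mu)\varphi$ of \emph{\ktsc}$(\delta)$ coincides with a random variable $Z$ such that $\E[e^{sZ}]\le e^{s^2v/2}$ for all $s\in\R$, where
\begin{align*}
v=\frac{4\kappa\log_4N}{3N}\,\log\Big(\frac{6\sqrt N\log_4N}{\delta}\Big).
\end{align*}
\end{prop}

Since $\E[Z^2]\le v$, and the squared error never exceeds $4\kappa$, Eq.~\eqref{eq:accuracy} holds with $\varepsilon^2=v+2\kappa\delta$.
The choice $\delta=(\log_2N)^3/N$ of \citep{chen2026} therefore gives
\begin{align}\label{eq:kt_accuracy}
\varepsilon^2=\mathcal O\big(\kappa N^{-1}(\log N)^3\big)
\end{align}
with an absolute constant.
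If $N$ is so small that this $\delta$ is at least $1$, then any coreset satisfies Eq.~\eqref{eq:kt_accuracy}.

\paragraph{Log-Sobolev Inequalities}
A density $p$ satisfies $\mathrm{LSI}(a)$ if $\kl(q\|p)\le\frac1{2a}\FI(q\|p)$ for every positive $C^1$ density $q$.

\begin{prop}[Classical criteria]\label{prop:lsi}
Let $p\propto e^{-V}$ with $V\in C^1$, and let $a>0$.
\emph{(i)} If $V$ is $a$-convex, then $p$ satisfies $\mathrm{LSI}(a)$ \emph{\citep{bakry1985,bobkov2000}}.
\emph{(ii)} If $p$ satisfies $\mathrm{LSI}(a)$ and $H\in C^1$ has $\sup H-\inf H\le w$, then the density proportional to $e^{-H}p$ satisfies $\mathrm{LSI}(ae^{-w})$ \emph{\citep{holley1987}}.
\end{prop}

\paragraph{Related Work}
The joint law behind our descent inequality (Proposition~\ref{prop:descent}) is that of the \emph{proximal sampler} \citep{titsias2018,lee2021}.
That sampler has been analyzed through heat flow \citep{chen2022prox}, with an inexact second stage \citep{altschuler2023,huang2024}, and in Fisher information \citep{chewi2026}.
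Here it is only a proof device, and the dissipation is read off from a conditional mean.
The inequality we obtain is a discrete counterpart of the differential inequalities of \citep{vempala2019,balasubramanian2022}; we have not seen it derived in this way.

The defective log-Sobolev inequality (Proposition~\ref{prop:resample}) is due to \citet{chenrenwang2025}, and in the form used here to \citet{nitanda2025}.
Our proof rearranges the ingredients of the latter: one-particle conditionals, a leave-one-out Bregman bound and Han's inequality.
The plan of combining descent with this inequality also comes from those works.
Dimension-free log-Sobolev constants for perturbed Gaussians are well known \citep{holley1987,brigati2024}.

\section{Convergence of Thinned Mean Field Langevin Dynamics}

The particles start i.i.d.\ from $\mu_0$.
At iteration $t$, the configuration $\bX_t$ is thinned, using fresh randomness, to a coreset with empirical measure $\bar\mu_t$.
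Then
\begin{align}\label{eq:update}
\bX_{t+1}=\bX_t-\gamma\,\bb_t+\sqrt{2\sigma\gamma}\;\bxi_t,\qquad
b_t^{(i)}:=\nabla f_{\bar\mu_t}(X_t^{(i)})+\zeta X_t^{(i)},
\end{align}
where $\bxi_t$ is a standard Gaussian vector independent of everything drawn before it.
We write $\mu_t^{(N)}:=\Law(\bX_t)$.
Our hypotheses are those of \citep{chen2026}.

\begin{assumption}[Regularity]\label{asst:regular}
The quantities $|q_1|$, $\|\nabla_xq_1\|$, $\|\nabla_x^2q_1\|_{\mathrm{op}}$ are uniformly bounded by $Q_1>0$, where $q_1=q_1(u,x)$.
The quantities $|q_2|$, $\|\nabla_xq_2\|$, $\|\nabla_x^2q_2\|_{\mathrm{op}}$ are uniformly bounded by $Q_2>0$, where $q_2=q_2(x,y)$.
The function $R_1$ is convex and $R_1'$ is $L_R$-Lipschitz.
\end{assumption}

\begin{assumption}[Kernel]\label{asst:kernel}
We have $\kappa<\infty$, $\|q_1(u,\cdot)\|_{\calH_k}\le\scrQ_1$ for all $u$, and $\sum_{l=1}^d\|\partial_{x_l}q_2(x,\cdot)\|_{\calH_k}^2\le\scrQ_2^2$ for all $x$.
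\end{assumption}

These enter through three numbers:
\begin{align*}
L:=(|R_1'(0)|+L_RQ_1)Q_1+Q_2,\qquad K:=L_RQ_1\scrQ_1+\scrQ_2,\qquad
\lambda:=\frac\zeta2\exp\Big(-\frac{10L^2}{\zeta\sigma}\Big).
\end{align*}
Throughout, $C$ denotes a constant that depends only on $L$ and $\zeta$ and may change between occurrences.

\begin{thm}[Convergence of \texttt{KT-MFLD}]\label{thm:main}
Let Assumptions~\ref{asst:regular} and~\ref{asst:kernel} hold and let $\gamma\le\frac1{2\zeta}$.
Let $\mu_0$ have finite entropy and finite second moment $V_0$, and put $C_{\mu_0}:=\sigma\kl(\mu_0\|\pi)+2L+CV_0$.
For any thinning rule of accuracy $\varepsilon$, and all $N$ and $T$,
\begin{align}\label{eq:general_bound}
\frac\sigma N\kl\big(\mu_T^{(N)}\|\pi^{\otimes N}\big)
\le e^{-\lambda\gamma T}C_{\mu_0}+\frac{2L}N+\frac{C\gamma(1+\sigma d)}\lambda+\frac{12}\lambda\Big(K^2\varepsilon^2+\frac{L^2}N\Big).
\end{align}
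In particular, \texttt{KT-MFLD} satisfies the bound of \emph{\citep[Theorem~3.3]{chen2026}},
\begin{align}\label{eq:source_bound}
\frac\sigma N\kl\big(\mu_T^{(N)}\|\pi^{\otimes N}\big)
\le e^{-T\bar\alpha\sigma\gamma}C_{\mu_0}+\frac BN+\frac{C_\gamma}{2\bar\alpha}+\frac{c_0(\log N)^3}{N\bar\alpha},
\qquad
\bar\alpha=\frac\zeta{2\sigma}\exp\Big(-\frac{4C_3}{\zeta\sigma}\sqrt{\frac{2d}{\pi}}\Big),
\end{align}
with $B=2L$, $C_3=4L^2+1$, $C_\gamma=C\gamma\sigma d$ and $c_0=c\min\{\zeta,1/\sigma\}$, where $c$ depends only on $L$, $K$ and $\kappa$.
\end{thm}

The proof is in Appendix~\ref{app:proofs}.
The rate $\lambda$ does not involve $d$.
Hence Eq.~\eqref{eq:general_bound} removes the curse of dimensionality in the thinning term that is pointed out in \citep{chen2026}, for fixed $L$, $K$ and $\kappa$.

\begin{rem}[The constant $c_0$]\label{rem:c0}
In \citep{chen2026}, $c_0$ is described as depending only on the constants in the two assumptions.
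This has to be read with the other model parameters held fixed.
The $c_0$ constructed there grows with $d$, and the differential inequality used there integrates to error terms with denominator $\bar\alpha\sigma$ (as in \citep[Theorem~1]{nitanda2025}), so $c_0$ must also absorb $1/\sigma$.
Our $c_0$ is free of $d$, and its factor $\min\{\zeta,1/\sigma\}$ is at most $1$ unless $\sigma<1<\zeta$.

In that range we do not remove the factor, and no argument based only on the mean-square drift error can.
Indeed, for $F_0=0$, a constant drift error of size $\varepsilon$ shifts the limiting mean of each particle by $\varepsilon/\zeta$.
This contributes $\varepsilon^2/(2\zeta)$ to the left side of Eq.~\eqref{eq:source_bound}, whereas $1/\bar\alpha=\Theta(\zeta^{-2})$ when $\sigma=1/\zeta\to0$.
\end{rem}

\begin{rem}[Mixed derivatives]
The Wasserstein--Lipschitz estimate in \citep{chen2026} treats $\nabla_xq_2(x,y)$ as Lipschitz in $y$, which Assumption~\ref{asst:regular} does not state.
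Our proof does not use this.
The price is the term $L^2/N$ in Eq.~\eqref{eq:general_bound}, which is of lower order than the thinning term.
\end{rem}

\section{Conclusions, Limitations \& Future Work}

The convergence of \texttt{KT-MFLD} follows from two uses of conditioning: on a noisy copy of the configuration, and on all particles but one.
Thinning enters only through Eq.~\eqref{eq:accuracy}, so any other rule with a mean-square guarantee can be substituted.
Our rate is still exponentially small in $1/(\zeta\sigma)$, and its derivation uses the boundedness of $q_1$ and $q_2$.
It would be interesting to know whether noise splitting also shortens the analysis of kinetic dynamics.

\appendix
\numberwithin{equation}{section}
\section*{\centering Supplementary Material}

\section{Proofs}\label{app:proofs}

Appendix~\ref{app:main} deduces Theorem~\ref{thm:main} from three propositions, which are proved in Appendices~\ref{app:descent}--\ref{app:error}.
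Appendix~\ref{app:aux} collects the elementary consequences of Assumption~\ref{asst:regular} that they use.
The hypotheses of Theorem~\ref{thm:main} are in force throughout.

\paragraph{Additional Notation}
Let $D(\mu',\mu):=F_0(\mu')-F_0(\mu)-(\mu'-\mu)f_\mu$ be the Bregman divergence of $F_0$, and set
\begin{align*}
W(\bx):=NF_0(\mu_\bx)+\frac\zeta2\|\bx\|^2,\qquad \nu\propto e^{-W/\sigma},\qquad U(\bx):=N D(\mu_\bx,\pi).
\end{align*}
By Lemma~\ref{lem:basic}, $0\le U\le2LN$ and $\nu\propto e^{-U/\sigma}\pi^{\otimes N}$.
The Lyapunov functional of a law $m$ on $(\R^d)^N$ therefore has two forms:
\begin{align}\label{eq:lyapunov}
\scrG(m):=\sigma\kl(m\|\pi^{\otimes N})+mU=\sigma\kl(m\|\nu)+\text{const}.
\end{align}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

\begin{prop}[Descent]\label{prop:descent}
Let $0<\eta\le\frac1{2L}$.
Let $\bX,\bb$ be square-integrable random configurations, and let $\bxi$ be a standard Gaussian independent of $(\bX,\bb)$.
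Let $m$ and $m'$ be the laws of $\bX$ and $\bX':=\bX-\eta\bb+\sqrt{2\sigma\eta}\,\bxi$.
If $\scrG(m)<\infty$, then
\begin{align*}
\scrG(m')+\frac{3\eta}8\,\sigma^2\FI(m'\|\nu)\le\scrG(m)+\frac{5\eta}2\,\E\|\nabla W(\bX')-\bb\|^2 .
\end{align*}
\end{prop}

\begin{prop}[Defective log-Sobolev inequality]\label{prop:resample}
If $m$ has a positive $C^1$ density and $\scrG(m)<\infty$, then
$\sigma^2\FI(m\|\nu)\ge\frac{16}5\lambda\,(\scrG(m)-2L)$.
\end{prop}

\begin{prop}[Drift error]\label{prop:error}
Let $0<r\le\gamma$ and $\bX':=\bX_t-r\bb_t+\sqrt{2\sigma r}\,\bxi$, with $\bxi$ a standard Gaussian independent of $(\bX_t,\bb_t)$.
Then
\begin{align*}
\frac1N\E\|\nabla W(\bX')-\bb_t\|^2\le\calE_t:=4\Big(K^2\varepsilon^2+\frac{L^2}N\Big)+C\gamma\big(1+\sigma d+V_0e^{-\zeta\gamma t}\big).
\end{align*}
\end{prop}

Put $\Delta(m):=\max\{\scrG(m)-2L,\,0\}/N$ and $\Delta_t:=\Delta(\mu_t^{(N)})$.
Since $0\le U\le 2LN$,
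\begin{align}\label{eq:ends}
\frac\sigma N\kl\big(\mu_T^{(N)}\|\pi^{\otimes N}\big)\le\frac{2L}N+\Delta_T,\qquad
\Delta_0\le\sigma\kl(\mu_0\|\pi)+2L .
\end{align}
The last quantity is finite by Lemma~\ref{lem:basic}(i)--(ii) and the hypotheses on $\mu_0$.

Take $\eta\le\gamma$ in Proposition~\ref{prop:descent}, and apply Proposition~\ref{prop:resample} to $m'$, which is a mixture of Gaussians with a common variance.
Since $\lambda\eta\le\zeta\gamma/2\le\frac14$, we have $1+\frac65\lambda\eta\ge e^{\lambda\eta}$, and so
\begin{align}\label{eq:contraction}
\Delta(m')\le e^{-\lambda\eta}\Delta(m)+\frac{5\eta}{2N}\,\E\|\nabla W(\bX')-\bb\|^2 .
\end{align}
If $\gamma\le\frac1{2L}$, we use this with $\eta=\gamma$.
In general, the update in Eq.~\eqref{eq:update} has the same law as $n=\lceil2L\gamma\rceil$ consecutive steps of size $\eta=\gamma/n$, with independent noises and the same drift $\bb_t$.
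Proposition~\ref{prop:error}, with $r=\eta,2\eta,\dots,n\eta$, bounds the error in each of them.
In either case,
\begin{align*}
\Delta_{t+1}\le e^{-\lambda\gamma}\Delta_t+\tfrac52\gamma\,\calE_t .
\end{align*}
We iterate this inequality.
Using $1-e^{-s}\ge\frac78s$ on $[0,\frac14]$ and $\lambda\le\zeta/2$, we have
\begin{align*}
\frac52\gamma\sum_{t<T}e^{-\lambda\gamma(T-1-t)}\le\frac3\lambda,\qquad
\gamma\sum_{t<T}e^{-\lambda\gamma(T-1-t)}e^{-\zeta\gamma t}\le\frac3\zeta\,e^{-\lambda\gamma T}.
\end{align*}
Together with Eq.~\eqref{eq:ends}, this proves Eq.~\eqref{eq:general_bound}.

It remains to compare constants.
With $C_3=4L^2+1$, the number $4C_3\sqrt{2d/\pi}$ exceeds $10L^2+2$, so $\bar\alpha\sigma\le\lambda e^{-2/(\zeta\sigma)}\le\lambda$.
As $e^{-2/s}\le\min\{1,s,s^2\}$ for $s>0$, it follows that
\begin{align*}
\frac1\lambda\le\frac1{\bar\alpha}\min\Big\{\frac1\sigma,\ \zeta,\ \zeta^2\sigma\Big\}.
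\end{align*}
In particular $(1+\sigma d)/\lambda\le(\zeta^2+\zeta)\sigma d/\bar\alpha$.
Substituting these bounds and Eq.~\eqref{eq:kt_accuracy} into Eq.~\eqref{eq:general_bound} gives Eq.~\eqref{eq:source_bound}. \qed

\subsection{Proof of Proposition~\ref{prop:descent}}\label{app:descent}

\begin{proof}
Put $h:=\sigma\eta$ and $\be:=\nabla W(\bX')-\bb$.
Split the noise into two independent halves:
\begin{align*}
\bY:=\bX+\sqrt h\,\bxi',\qquad \bX'=\bY-\eta\bb+\sqrt h\,\bxi''.
\end{align*}
Let $g:=\calN(0,h\Id)$ and $\Gamma(\bx,\by):=\nu(\bx)g(\by-\bx)$.
Under $\Gamma$, the second variable has law $\nu*g$.
Given that it equals $\by$, the first has law $\nu_\by(\bx)\propto\exp(-W(\bx)/\sigma-\|\bx-\by\|^2/(2h))$.
Expanding $\kl(\Law(\bX',\bY)\|\Gamma)$ by the chain rule in both orders gives
\begin{align}\label{eq:two_orders}
\kl(m'\|\nu)+\underbrace{\E\,\kl\big(\Law(\bY|\bX')\,\|\,\calN(\bX',h\Id)\big)}_{\text{gain}}
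=\kl(m*g\|\nu*g)+\underbrace{\E\,\kl\big(\Law(\bX'|\bY)\,\|\,\nu_\bY\big)}_{\text{loss}} .
\end{align}
By data processing, $\kl(m*g\|\nu*g)\le\kl(m\|\nu)$.

\emph{The loss.}
Given $(\bY,\bb)$, the law of $\bX'$ is $p:=\calN(\bY-\eta\bb,h\Id)$, and $\nabla\log(p/\nu_\bY)=(\nabla W-\bb)/\sigma$.
By Lemma~\ref{lem:basic}(iii) and $\eta L\le\frac12$, the function $-\log\nu_\bY$ is $\frac1{2h}$-convex.
Convexity of $\kl$ and Proposition~\ref{prop:lsi}(i) give
\begin{align*}
\sigma\cdot\text{loss}\le\sigma\,\E\,\kl(p\|\nu_\bY)\le\sigma h\,\E\,\FI(p\|\nu_\bY)=\eta\,\E\|\be\|^2 .
\end{align*}
This is finite because $\nabla W$ grows at most linearly, so every term of Eq.~\eqref{eq:two_orders} is finite.

\emph{The gain.}
Differentiating $m'(\bx)=\E[g(\bx-\bY+\eta\bb)]$ gives Tweedie's formula $\E[\sqrt h\,\bxi''|\bX']=-h\nabla\log m'(\bX')$.
Hence, with $\bs:=\sigma\nabla\log(m'/\nu)(\bX')$,
\begin{align*}
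\E[\bY|\bX']-\bX'=\eta\,\E[\bb|\bX']+h\nabla\log m'(\bX')=\eta\big(\bs-\E[\be|\bX']\big).
\end{align*}
Any law $q$ with mean $\bar q$ satisfies $\kl(q\|\calN(\bx,h\Id))=\kl(q\|\calN(\bar q,h\Id))+\|\bar q-\bx\|^2/(2h)$.
Using also $\|a-a'\|^2\ge\frac34\|a\|^2-3\|a'\|^2$ and Jensen's inequality, we get
\begin{align*}
\sigma\cdot\text{gain}\ge\frac\eta2\,\E\big\|\bs-\E[\be|\bX']\big\|^2\ge\frac{3\eta}8\,\sigma^2\FI(m'\|\nu)-\frac{3\eta}2\,\E\|\be\|^2 .
\end{align*}
Multiply Eq.~\eqref{eq:two_orders} by $\sigma$, insert the two bounds, and use Eq.~\eqref{eq:lyapunov}.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:resample}}\label{app:resample}

\begin{proof}
Let $\bX\sim m$, and let $\bX^{-i}$ denote all particles but the $i$-th.
Let $m_i$ be the law obtained by replacing $X^{(i)}$ with an independent sample from $\pi$.
We show that
\begin{align}\label{eq:sandwich}
\scrG(m)-2L\le\sum_{i=1}^N\big(\scrG(m)-\scrG(m_i)\big)\le\frac{5\sigma^2}{16\lambda}\FI(m\|\nu).
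\end{align}

\emph{Upper bound.}
Use the second form in Eq.~\eqref{eq:lyapunov}.
The laws $m$ and $m_i$ give $\bX^{-i}$ the same marginal, so the chain rule and Lemma~\ref{lem:basic}(iv) yield
\begin{align*}
\scrG(m)-\scrG(m_i)\le\sigma\,\E\,\kl\big(m(\cdot|\bX^{-i})\,\|\,\nu(\cdot|\bX^{-i})\big)\le\frac{5\sigma^2}{16\lambda}\,\E\Big\|\nabla_i\log\frac m\nu(\bX)\Big\|^2 .
\end{align*}
Now sum over $i$.

\emph{Lower bound.}
Use the first form in Eq.~\eqref{eq:lyapunov}.
By the chain rule and convexity of $\kl$,
\begin{align*}
\kl(m\|\pi^{\otimes N})-\kl(m_i\|\pi^{\otimes N})=\E\,\kl\big(\Law(X^{(i)}|\bX^{-i})\|\pi\big)\ge\E\,\kl\big(\Law(X^{(i)}|X^{(1)},\dots,X^{(i-1)})\|\pi\big),
\end{align*}
and the right side sums over $i$ to $\kl(m\|\pi^{\otimes N})$.
For the term $U$, let $\bx^{i,y}$ be $\bx$ with its $i$-th particle replaced by $y$, and let $\phi:=f_{\mu_\bx}-f_\pi$.
Since $\|\mu_{\bx^{i,y}}-\mu_\bx\|_1\le2/N$, Lemma~\ref{lem:basic}(i) gives
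\begin{align*}
U(\bx)-U(\bx^{i,y})=\phi(x^{(i)})-\phi(y)-ND(\mu_{\bx^{i,y}},\mu_\bx)\ge\phi(x^{(i)})-\phi(y)-\frac{2L}N .
\end{align*}
Integrate over $y\sim\pi$ and sum over $i$.
The right side becomes $N(\mu_\bx-\pi)\phi-2L$.
This is at least $U(\bx)-2L$, because $(\mu_\bx-\pi)\phi=D(\mu_\bx,\pi)+D(\pi,\mu_\bx)$.
Averaging over $\bx\sim m$ and adding $\sigma$ times the entropy bound proves the first inequality in Eq.~\eqref{eq:sandwich}.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:error}}\label{app:error}

\begin{proof}
Write $\|Z\|_{L^2}:=(\E\|Z\|^2)^{1/2}$ and $\theta:=1-\zeta\gamma$.
Unrolling Eq.~\eqref{eq:update} gives
\begin{align*}
X_t^{(i)}=\theta^tX_0^{(i)}+\sum_{s<t}\theta^{t-1-s}\big(\sqrt{2\sigma\gamma}\,\xi_s^{(i)}-\gamma\nabla f_{\bar\mu_s}(X_s^{(i)})\big).
\end{align*}
As $\|\nabla f_\mu\|\le L$ and $\gamma\sum_{s\ge0}\theta^s=1/\zeta$, every particle satisfies
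\begin{align*}
\|b_t^{(i)}\|_{L^2}\le\beta:=2L+\sqrt{2\sigma\zeta d}+\zeta\theta^t\sqrt{V_0}.
\end{align*}

Fix $i$, drop the index $t$, and put $x:=X^{(i)}$ and $x':=X'^{(i)}$.
Let $\mu:=\mu_\bX$ and $\mu':=\mu_{\bX'}$, and let $\hat\mu:=\frac1N\sum_j\calN(X^{(j)}-rb^{(j)},2\sigma r\Id)$ be the mean of $\mu'$ given $(\bX,\bb)$.
Then $\nabla_iW(\bX')-b^{(i)}$ equals
\begin{align*}
\underbrace{\nabla f_{\mu'}(x')-\nabla f_{\mu'}(x)+\zeta(x'-x)}_{A_1}
+\underbrace{\nabla(f_{\mu'}-f_{\hat\mu})(x)}_{A_2}
+\underbrace{\nabla(f_{\hat\mu}-f_\mu)(x)}_{A_3}
+\underbrace{\nabla(f_\mu-f_{\bar\mu})(x)}_{A_4}.
\end{align*}
By Eq.~\eqref{eq:first_variation}, for $\ell\in\{0,1\}$, any probability measures $\mu_1,\mu_2$ and any $z\in\R^d$,
\begin{align}\label{eq:field}
\|\nabla^\ell(f_{\mu_1}-f_{\mu_2})(z)\|\le L_RQ_1\,\E_{u\sim\rho}\big|(\mu_1-\mu_2)q_1(u,\cdot)\big|+\big\|(\mu_1-\mu_2)\nabla_z^\ell q_2(z,\cdot)\big\| .
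\end{align}
Recall that $L_RQ_1^2+Q_2\le L$.
We bound the four terms in turn.

\emph{Displacement.}
As $\nabla f_{\mu'}$ is $L$-Lipschitz, $\E\|A_1\|^2\le(L+\zeta)^2(\gamma^2\beta^2+2\sigma\gamma d)$.

\emph{Sampling.}
Given $(\bX,\bb)$, the point $x$ is fixed and the particles of $\bX'$ are independent.
Hence $(\mu'-\hat\mu)\varphi$ has conditional second moment at most $\sup\|\varphi\|^2/N$ for each bounded $\varphi$.
Eq.~\eqref{eq:field} and Minkowski's inequality give $\|A_2\|_{L^2}\le L/\sqrt N$.

\emph{Bias.}
Let $J:=\frac1N\sum_j\|b^{(j)}\|+\sigma d$.
If the gradient and Hessian of $\varphi$ are bounded by $Q$, Taylor's formula gives $|(\hat\mu-\mu)\varphi|\le Q\gamma J$.
This applies to $q_1(u,\cdot)$ and, by symmetry, to $q_2(z,\cdot)$.
So $\psi:=f_{\hat\mu}-f_\mu$ has $\sup|\psi|\le L\gamma J$, by Eq.~\eqref{eq:field} with $\ell=0$.
Since $\nabla\psi$ is $2L$-Lipschitz, we have (as in Landau's inequality)
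\begin{align*}
\frac{\|\nabla\psi(x)\|^2}{4L}\le\psi(x)-\psi\Big(x-\frac{\nabla\psi(x)}{2L}\Big)\le2L\gamma J .
\end{align*}
Thus $\E\|A_3\|^2\le8L^2\gamma(\beta+\sigma d)$.

\emph{Thinning.}
Condition on $\bX$, and apply Eq.~\eqref{eq:accuracy} to $q_1(u,\cdot)$ and to each coordinate of $\nabla_xq_2(x,\cdot)$.
Eq.~\eqref{eq:field}, Assumption~\ref{asst:kernel} and Minkowski's inequality give $\|A_4\|_{L^2}\le K\varepsilon$.

The claim follows from $\|\sum_aA_a\|^2\le4\sum_a\|A_a\|^2$, together with $\gamma\le\frac1{2\zeta}$ and $\beta\le1+\beta^2\le C(1+\sigma d+V_0e^{-\zeta\gamma t})$.
\end{proof}

\subsection{Auxiliary Lemma}\label{app:aux}

\begin{lem}[Consequences of Assumption~\ref{asst:regular}]\label{lem:basic}
For all probability measures $\mu,\mu'$ on $\R^d$:
\begin{enumerate}
\item[(i)] $|f_\mu|\le L$, $\|\nabla f_\mu\|\le L$, $\nabla f_\mu$ is $L$-Lipschitz, and $0\le D(\mu',\mu)\le\frac L2\|\mu'-\mu\|_1^2$.
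\item[(ii)] $\pi\propto\exp(-(f_\pi+\frac\zeta2\|\cdot\|^2)/\sigma)$, and hence $\nu\propto e^{-U/\sigma}\pi^{\otimes N}$.
\item[(iii)] $W$ is $C^1$ and $(\zeta-L)$-convex, with $\nabla_iW(\bx)=\nabla f_{\mu_\bx}(x^{(i)})+\zeta x^{(i)}$.
\item[(iv)] Every one-particle conditional $\nu(\cdot|\bx^{-i})$ satisfies $\mathrm{LSI}(\frac{8\lambda}{5\sigma})$.
\end{enumerate}
\end{lem}

\begin{proof}
(i) The first three claims follow from Eq.~\eqref{eq:first_variation} and $|R_1'(\mu q_1(u,\cdot))|\le|R_1'(0)|+L_RQ_1$.
Next, $D(\mu',\mu)$ is a sum of two terms.
The first is an average of Bregman divergences of $R_1$, and lies in $[0,\frac12L_RQ_1^2\|\mu'-\mu\|_1^2]$.
The second is $\frac12\iint q_2\,\dd(\mu'-\mu)^{\otimes2}$, and lies in $[0,\frac12Q_2\|\mu'-\mu\|_1^2]$.

(ii) Let $\hat\pi$ be the stated density, so that $\scrF(\mu)=\sigma\kl(\mu\|\hat\pi)+D(\mu,\pi)+\text{const}$.
By convexity of $\kl$ and (i), for $s\in(0,1)$,
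\begin{align*}
0\le\scrF\big((1-s)\pi+s\hat\pi\big)-\scrF(\pi)\le-s\sigma\kl(\pi\|\hat\pi)+2Ls^2 .
\end{align*}
Dividing by $s$ and letting $s\to0$ gives $\pi=\hat\pi$.

(iii) The gradient formula is a direct computation.
With $G(\bx):=NF_0(\mu_\bx)$, the inequality $D\ge0$ reads
\begin{align}\label{eq:tangent}
G(\by)-G(\bx)\ge\sum_{i=1}^N\big(f_{\mu_\bx}(y^{(i)})-f_{\mu_\bx}(x^{(i)})\big).
\end{align}
By (i), the right side is at least $\nabla G(\bx)\cdot(\by-\bx)-\frac L2\|\by-\bx\|^2$.
So $G$ is $(-L)$-convex, and, being differentiable, it is $C^1$.

(iv) If $\zeta\ge5L$, then $W/\sigma$ is $\frac{4\zeta}{5\sigma}$-convex, and Proposition~\ref{prop:lsi}(i) applies.
Otherwise, Eq.~\eqref{eq:tangent} shows that moving one particle changes $G/\sigma$ by at most $2L/\sigma\le10L^2/(\zeta\sigma)$.
Proposition~\ref{prop:lsi}(ii) then applies with $p=\calN(0,\frac\sigma\zeta\Id)$, which satisfies $\mathrm{LSI}(\zeta/\sigma)$.
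In both cases the constant is at least $\frac{4\zeta}{5\sigma}e^{-10L^2/(\zeta\sigma)}=\frac{8\lambda}{5\sigma}$.
\end{proof}

\end{document}
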